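# Universal Voronoi diagrams and the smoothness of their sites

Claude

*Autonomous unpublished manuscript*

**Abstract** Every nonempty closed convex set is known to be a Voronoi cell of some set of sites. We ask whether one set of sites can serve for all convex sets at once. For $n\ge2$ we construct a $C^1$ curve in $\mathbb R^n$ whose cells are, up to congruence, exactly the nonempty line-free closed convex sets with empty interior. A $C^{1,1}$ curve can still have every compact convex set of dimension $n-1$ as a cell, up to similarity. We also characterize the families of line-free sets with empty interior that fit into one farthest Voronoi diagram. Finally, we determine how much universality survives for closed, possibly disconnected, submanifolds of dimension $d\ge1$ and codimension $k\ge2$. A single $C^2$ submanifold can have all $k$-polytopes with at most $m$ facets as cells, up to affine equivalence, if and only if $m\le d+k+\lceil d/k\rceil$. For $C^3$ or $C^\infty$ submanifolds the exact bound is $k+1+\lfloor d/k\rfloor$.

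**Key words** Voronoi cells – Linear inequality systems – Universal convex sets – Positive reach – $\varepsilon$-subdifferentials.

**Mathematics Subject Classification (2020)** 52A20, 15A39, 53A07, 68U05

## 1 Introduction

The Voronoi cells of an infinite set of sites are solution sets of linear semi-infinite systems. This approach, initiated in [15], has settled the inverse problem for one cell. Every nonempty closed convex set is a nearest Voronoi cell [9, Theorem 2], and the nonempty proper farthest cells are the closed convex sets that are coradiant with respect to an exterior point [7, Theorem 29]. Goberna, Ridolfi and Vera de Serio used these facts to decide which of eleven classes of convex sets contain cells, and they solved the analogous inverse problem for $\varepsilon$-subdifferentials [8, Propositions 2, 16 and 17]. In all these results the sites, or the function, are chosen after the convex set. We study what happens when they must be chosen first.

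For sections of convex bodies, such questions go back to Mazur's Problem 41 in the Scottish Book. Bessaga [1] and Klee [13] obtained negative answers by comparing dimensions under Lipschitz maps. Grząślewicz [10], on the other hand, found a compact convex set in $\mathbb R^{k+2}$ having every closed convex subset of the unit ball of $\mathbb R^k$ as a section. Recently, Daniilidis, Deville and Tapia-García [3] constructed a differentiable locally Lipschitz function having every convex body as a limiting subdifferential. We borrow the dimension count from the first two works, and the idea of coding convex sets by points of an interval from the last two. Their constructions do not yield Voronoi diagrams, in which one site determines both the direction and the position of a constraint.

When the sites form an algebraic variety, the cells are semialgebraic, and their boundaries were studied in [2]. For smooth submanifolds, Itoh and Tanaka [12] proved that the distance to the cut locus, which is the radial function of the cell, is locally Lipschitz where finite. Li and Nirenberg [14] showed that $C^{2,1}$ is the sharp regularity for this property of hypersurfaces. We know of no earlier work on universal Voronoi diagrams.

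We show that a single $C^1$ curve has every nonempty line-free closed convex set with empty interior among its cells, up to congruence. Neither restriction on the sets can be removed. In codimension $k\ge2$, universality for convex bodies holds in class $C^{1,1}$ and fails in class $C^2$, even up to affine equivalence. We find the exact number of facets up to which a $C^2$ manifold can be affinely universal for polytopes. It exceeds the corresponding number for $C^3$ manifolds, because up to $d$ facets of a cell can be created by the second fundamental form, which need only be continuous.

Section 2 fixes the notation. Section 3 constructs the universal nearest and farthest diagrams, and Section 4 establishes the thresholds for smooth sites. Section 5 treats the same question for subdifferentials, and Section 6 collects the conclusions.

## 2 Preliminaries on Voronoi cells

We denote by $B_n$ the closed unit ball of $\mathbb R^n$, by $e_i$ the standard basis vectors, and by $0^+C$ the recession cone of a closed convex set $C$. A nonempty closed convex set with empty interior is called *thin*. A set $C$ is *coradiant* with respect to $s$ if $s+\lambda(x-s)\in C$ for all $x\in C$ and $\lambda\ge1$. For a closed convex set this means $C-s\subset0^+C$.

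A *manifold* is a closed subset of $\mathbb R^n$ that is an embedded submanifold without boundary, not necessarily connected. A *curve* is a connected one-dimensional manifold. The $C^r$ norm of a map is the largest of the uniform norms of its derivatives of orders $0,\dots,r$.

The *nearest* and *farthest Voronoi cells* of $s\in T\subset\mathbb R^n$ are
$$V_T(s)=\{x:\|x-s\|\le\|x-z\|\ \forall z\in T\},\qquad F_T(s)=\{x:\|x-s\|\ge\|x-z\|\ \forall z\in T\}.$$
The word *cell* alone refers to the former. If $V_T(s)\subset s+LB_n$, then adding sites at distance at least $2L$ from $s$ does not change $V_T(s)$.

If $F_T(s)\neq\emptyset$, then $T$ is bounded and $F_T(s)$ is coradiant with respect to $s$ [8, Proposition 1]. For nonempty cells we have [8, Lemma 2]
$$0^+V_T(s)=\{x:\langle z-s,x\rangle\le0\ \forall z\in T\}=-0^+F_T(s).\tag{1}$$
Hence all nonempty cells of both kinds contain lines if $T$ lies in a hyperplane, and none does otherwise. Moreover, only countably many cells have interior points, since two cells meet inside a hyperplane. This is why we consider thin line-free sets.

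For $K\subset\mathbb R^k$, let $K^\le$ and $K^\ge$ be the solution sets of the systems $\{\langle p,v\rangle\le1,\ p\in K\}$ and $\{\langle p,v\rangle\ge1,\ p\in K\}$. Both depend only on $\operatorname{cl}\operatorname{conv}K$. The following facts are standard.

**Lemma 1 (Double polarity)** *Let $C\subset\mathbb R^k$ be nonempty, closed and convex.*

*(i) If $0\in C$, then $(C^\le)^\le=C$. If $C$ is also line-free, then $\operatorname{int}C^\le\neq\emptyset$.*

*(ii) If $C$ is coradiant with respect to $0\notin C$, then $(C^\ge)^\ge=C$.*

*Proof.* (i) The equality is the bipolar theorem. If $C^\le$ has empty interior, it lies in a hyperplane through $0$, and $C$ contains the orthogonal line.

(ii) Separating $0$ from $C$ gives some $p_0\in C^\ge$. For $x\notin C$, choose $p$ with $\langle p,x\rangle<\beta:=\inf_C\langle p,\cdot\rangle$. Coradiance gives $\beta\ge0$. Take $p/\beta$ if $\beta>0$, and $p_0+\lambda p$ with $\lambda$ large if $\beta=0$. This is an element of $C^\ge$ whose inequality is violated by $x$. $\square$

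**Lemma 2 (Cells of manifolds)** *Let $T$ be a $C^1$ manifold of codimension $k$, let $s\in T$, and let $R$ be a linear isomorphism from $\mathbb R^k$ onto the normal space at $s$. Put*
$$\pi(z)=\frac{2R^\top(z-s)}{\|z-s\|^2},\qquad Z=\pi(T\setminus\{s\}).\tag{2}$$
*Then $V_T(s)=s+R(Z^\le)$ and $F_T(s)=s+R(Z^\ge)$.*

*Proof.* If $x$ lies in either cell, then $\|x-\cdot\|^2$ has an extremum on $T$ at $s$, so $x=s+Rv$ for some $v$. For such points,
$$\|x-z\|^2-\|x-s\|^2=\|z-s\|^2\,(1-\langle\pi(z),v\rangle).\qquad\square$$

## 3 Universal Voronoi diagrams

Let $n\ge2$ and $k=n-1$. Consider a $C^\infty$ arc $c(t)$ of unit speed, defined near $t=0$, and linear isometries $R(t):\mathbb R^k\to\dot c(t)^\perp$ depending smoothly on $t$. Put $\kappa(t)=R(t)^\top\ddot c(t)$, and let $\pi_\tau$ be the map (2) for $s=c(\tau)$ and $R=R(\tau)$. All the constructions of this section come from one perturbation of such an arc.

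**Lemma 3 (Universal perturbation of an arc)** *Let $0<\rho\le1$, and let $Q\supset\kappa(0)+2\rho B_k$ be closed and convex. For every sufficiently small $\ell_0>0$ and every $\varepsilon>0$ there is $y:\mathbb R\to\mathbb R^k$ with the following properties.*

*(i) $y$ vanishes outside $[0,\ell_0]$, is $C^{1,\alpha}$ for all $\alpha<1$, and satisfies $\|y\|_{C^1}\le\varepsilon$.*

*(ii) For each closed convex $K$ with $\kappa(0)+2\rho B_k\subset K\subset Q$ there is $\tau\in[0,\ell_0]$ such that $y(\tau)=\dot y(\tau)=0$ and the arc $\gamma=c+Ry$ satisfies*
$$\operatorname{cl}\{\pi_\tau(\gamma(t)):t\in[0,\ell_0]\setminus\{\tau\}\}=K.$$

*(iii) If $c$ is straight and $Q=B_k$, then $\dot y$ is $1$-Lipschitz.*

*Proof.* Let $h=t-\tau\ne0$ and $z=c(t)+\frac12h^2R(t)w$. Taylor's formula gives
$$z-c(\tau)=h\dot c(\tau)+\tfrac12h^2R(\tau)(\kappa(\tau)+w)+O\big(|h|^3(1+\|w\|)\big).$$
Hence there is $A\ge1$ such that, near $0$, the map $\kappa$ is $A$-Lipschitz and
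$$\|\pi_\tau(z)-\kappa(\tau)-w\|\le A|h|(1+\|w\|)^2\quad\text{if }A|h|(1+\|w\|)\le1.\tag{3}$$
Take $\ell_0\le\rho/(8A)$ so small that this holds on $[0,\ell_0]$. Every $K$ in (ii) then contains $\kappa(t)+\rho B_k$ for all $t\in[0,\ell_0]$.

Let $(q_i)_{i\ge1}$ be dense in $Q$, and put $M_i=1+\|q_i\|+\max_{[0,\ell_0]}\|\kappa\|$. Choose successively $\ell_i>0$ with
$$\ell_i\le\frac{\ell_{i-1}}{4i},\qquad M_i\ell_i^{1/i}\le\varepsilon,\qquad M_i\ell_i^2\le\frac\rho2\ell_{i-1}^2,\qquad 2A\ell_i(1+M_i)^2\le\frac\rho i.\tag{4}$$
We build a Cantor set starting from $[0,\ell_0]$. Each interval of level $i$ has length $\ell_i$ and consists of a *left* and a *right* closed interval of level $i+1$, separated by its open *gap*. Distinct intervals of level $i$ are at distance at least $\ell_{i-1}/2$.

For a gap $G$, let $\varphi_G$ be the $C^1$ function that vanishes outside $G$ and has second derivative $1$ on the two outer quarters of $G$ and $-1$ on the middle half. Then
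$$0\le\varphi_G(t)\le\tfrac12\operatorname{dist}(t,\mathbb R\setminus G)^2,$$
with equality on the outer quarters. If $G$ is the gap of a right interval of level $i\ge1$ and $t_G$ is its midpoint, put
$$y=\varphi_Gb_G\ \text{ on }G,\qquad b_G=(1-1/i)(q_i-\kappa(t_G)).$$
Put $y=0$ elsewhere.

On such a gap, $\|y\|$ and $\|\dot y\|$ are at most $M_i\ell_i$, which is at most $\varepsilon$ and tends to $0$. So $y$ is $C^1$, and $y=\dot y=0$ on the Cantor set. The $\alpha$-Hölder constant of $\dot y$ on the gap is at most $M_i\ell_i^{1-\alpha}$, which is bounded in $i$. This proves (i). In the situation of (iii) we have $\|b_G\|\le1$, which proves (iii).

Given $K$, let $\tau$ be the point of the Cantor set whose interval of level $i$ is a right one exactly when $q_i\in K$. For $t\neq\tau$ we apply (3) with $w=2y(t)/h^2$.

Suppose first that $y(t)=0$, or that $t$ lies in the gap of a right interval of level $i$ not containing $\tau$. In the latter case $\|w\|\le M_i\ell_i^2/\ell_{i-1}^2$. In both cases $\|w\|\le\rho/2$, and the error in (3) is at most $4A\ell_0\le\rho/2$. Hence $\pi_\tau(\gamma(t))\in\kappa(\tau)+\rho B_k\subset K$.

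Otherwise, $t$ lies in the gap $G$ of a right interval of level $i$ containing $\tau$, and so $q_i\in K$. Since $\tau\notin G$, we have $w=\lambda b_G$ with $0\le\lambda\le1$. By (3) and (4), the point $\pi_\tau(\gamma(t))$ is within $\rho/i$ of
$$\mu\kappa(t_G)+(1-\mu)q_i,\qquad\mu=1-\lambda(1-1/i)\ge1/i.\tag{5}$$
By convexity, $K$ contains the ball of radius $\mu\rho$ about the point (5). Again $\pi_\tau(\gamma(t))\in K$.

Finally, each $q\in\operatorname{int}K$ is the limit of a subsequence of $(q_i)$ lying in $K$. For these $i$, take $t$ in the gap of the interval of level $i$ containing $\tau$, one quarter of the way from the end nearer to $\tau$. Since $\ell_{i+1}/\ell_i\to0$, we get $\lambda\to1$. Thus $\mu\to0$ and $\pi_\tau(\gamma(t))\to q$. $\square$

At the parameter $\tau$ in (ii), the arcs $\gamma$ and $c$ have the same position and tangent. So Lemma 2 applies to the perturbed curve with the same map $\pi_\tau$.

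**Theorem 1 (A universal curve)** *For every $n\ge2$ there is a curve $T\subset\mathbb R^n$, locally $C^{1,\alpha}$ for all $\alpha<1$, whose cells are, up to congruence, exactly the thin line-free sets. Moreover, for each such set $C$ and each $o\in C$, some isometry maps $o$ to a site $s$ and $C$ onto $V_T(s)$.*

*Proof.* Consider the open truncated cones
$$O_j=\{p\in\mathbb R^k:\|p\|<1/j,\ \langle p,e_1\rangle>\|p\|\cos(1/j)\},\qquad j\ge1.$$
Let $\Gamma$ be the parabola formed by the points $s=(a,a^2,0,\dots,0)$. We use the normal frame consisting of $(-2a,1,0,\dots,0)/\sqrt{1+4a^2}$ and $e_3,\dots,e_n$, and write $\pi_s$ for the map (2). Then
$$\pi_s(z)=\frac2{\|z-s\|^2}\left(\frac{a^2-2az_1+z_2}{\sqrt{1+4a^2}},z_3,\dots,z_n\right).$$
So $\pi_s$ maps any given compact set into $O_j$ once $a$ is large enough. For $z\in\Gamma\setminus\{s\}$ the formula becomes
$$\pi_s(z)=\frac{2e_1}{\sqrt{1+4a^2}\,\big(1+(z_1+a)^2\big)}.$$
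When $a\ge2j$, these points and their limit $\kappa$ as $z\to s$ all belong to $O_j$.

We choose inductively disjoint compact arcs $\Gamma_j\subset\Gamma\cap\{x_1\ge2j\}$ and perturbed arcs $A_j$. Start $\Gamma_j$ so far to the right that $\pi_s(A_i)\subset O_j$ for all $i<j$ and all $s$ from its initial point onwards. Apply Lemma 3 at that point, with $Q=\mathbb R^k$ and $\kappa(0)+2\rho B_k\subset O_j$. This gives $\Gamma_j=c([0,\ell_0])$ and $A_j=\gamma([0,\ell_0])$. By compactness, we can take $\varepsilon$ so small that $\pi_s(A_j)\subset O_i$ for all $i<j$ and $s\in\Gamma_i$, and that the first coordinate of $\dot\gamma$ is positive.

Replacing every $\Gamma_j$ by $A_j$ gives a curve $T$ of the stated regularity such that
$$\pi_s(T\setminus A_j)\subset O_j\qquad\text{for all }s\in\Gamma_j\cap A_j.\tag{6}$$

Let $C$ be thin and line-free. We may assume that $C\subset\mathbb R^k$ and $o=0$. By Lemma 1, the set $K=C^\le$ contains $0$ and has interior points. After an orthogonal transformation, it therefore contains $O_j$ for all large $j$. For each such $j$, Lemma 3 and (6) give $s\in\Gamma_j\cap A_j$ with $\operatorname{cl}\pi_s(T\setminus\{s\})=K$. Lemmas 1 and 2 yield $V_T(s)=s+R(C)$.

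Conversely, every cell of $T$ is thin by Lemma 2. Some cells are line-free, so all of them are, by (1). $\square$

This settles the question for arbitrary families of bounded sets.

**Corollary 1 (Families of bounded cells)** *Let $n\ge2$. A family of nonempty compact convex subsets of $\mathbb R^n$ is contained, up to congruence, in one Voronoi diagram if and only if its members with interior points fall into countably many congruence classes.*

*Proof.* Necessity was noted in Section 2. For sufficiency, start from the curve $T$ above. A thin compact set occurs at a site $s\in\Gamma_j$ for every large $j$, and then lies in $s+jB_n$. Additional sites in $\{x_2\le0\}$ do not affect that cell.

Let $C_1,C_2,\dots$ represent the remaining classes, with $0\in\operatorname{int}C_i$. Then $C_i$ is the cell of $0$ in the compact set $\{0\}\cup\{2p/\|p\|^2:p\in\operatorname{bd}C_i^\le\}$. Add translates of these sets in $\{x_2\le0\}$, sufficiently far from $T$ and from each other. $\square$

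The curve in Theorem 1 cannot be $C^{1,1}$, for then the set $Z$ in (2) would be bounded and every cell would have dimension $k$. Cells of that dimension remain universal in class $C^{1,1}$.

**Theorem 2 (Universality with bounded curvature)** *For all $d,k\ge1$ there is a map $y:\mathbb R^d\to\mathbb R^k$ with $1$-Lipschitz derivative whose graph $T$ has the following property. For every compact convex $C\subset\mathbb R^k$ containing $B_k$, there is $s\in T$ with $V_T(s)=s+(\{0\}\times C)$. In particular, every $k$-dimensional compact convex set is similar to a cell of $T$.*

*Proof.* By taking a product with $\mathbb R^{d-1}$, we may assume $d=1$. For each $j\ge1$, apply Lemma 3 to the first coordinate axis at the abscissa $10^j$, with the constant frame, $Q=B_k$ and $\rho=1/(2j)$. The resulting maps have disjoint supports, and their sum $y$ has $1$-Lipschitz derivative.

If $B_k\subset C\subset jB_k$, then $j^{-1}B_k\subset C^\le\subset B_k$. Take the site $s$ that the $j$-th perturbation provides for $K=C^\le$. Points of the axis have $\pi(z)=0$, and points of the other perturbed arcs have $\|\pi(z)\|\le2/\|z-s\|\le1/j$. Hence $\operatorname{cl}Z=C^\le$, and Lemmas 1 and 2 apply. $\square$

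*Remark 1* This graph has reach at least $1$, by Federer's criterion [4, Theorem 4.18]. Every cell of a manifold of reach at least $1$ contains the unit normal ball about its site. So $T$ displays, up to congruence, every bounded cell of every such manifold of the same dimension and codimension.

For farthest cells there is an additional obstruction.

**Theorem 3 (Families of farthest cells)** *Let $n\ge2$, and let $\mathcal C$ be a nonempty family of thin line-free subsets of $\mathbb R^n$. The following are equivalent.*

*(i) Some $T\subset\mathbb R^n$ has a farthest cell congruent to each member of $\mathcal C$.*

*(ii) Some compact $C^1$ curve has this property.*

*(iii) Each $C\in\mathcal C$ is coradiant with respect to a point outside $C$, and there is $\delta\in(0,1]$ such that each $C\in\mathcal C$ admits a unit vector $u$ with $\langle u,x\rangle\ge\delta\|x\|$ for all $x\in0^+C$.*

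*Proof.* Clearly (ii) implies (i).

Assume (i). Then $T$ is bounded and lies in no hyperplane. Each nonempty $F_T(s)$ is coradiant with respect to $s\notin F_T(s)$. Take a ball $z+rB_n\subset\operatorname{conv}T$ with $r>0$. By (1), we have $\langle z-s,x\rangle\ge r\|x\|$ for all $x\in0^+F_T(s)$. Thus (iii) holds with $\delta=r/\operatorname{diam}T$.

Assume (iii). Take a unit circle, with the inward normal as the first vector of its frame. Then $\kappa=e_1$, and $\pi_\tau(z)=e_1$ for every other point $z$ of the circle. Let $T$ result from applying Lemma 3 to one arc, with $Q=\mathbb R^k$, $\rho=\delta/4$ and $\varepsilon$ small.

Let $C\in\mathcal C$, translated so that it is coradiant with respect to $0\notin C$. Then $0\in\operatorname{aff}C$, so we may assume $C\subset\mathbb R^k$. After projecting $u$ onto $\mathbb R^k$, normalizing and applying an orthogonal map, we may also assume $u=e_1$.

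Since $C\subset0^+C$, there is $w\in0^+C$ with $\langle e_1,w\rangle\ge2$. The translate $C'=C+w$ lies in $0^+C'$, and $\langle e_1,\cdot\rangle\ge2$ on it. So $C'$ is coradiant with respect to $0\notin C'$. For $p\in e_1+\frac\delta2B_k$ and $x\in C'$ we have
$$\langle p,x\rangle\ge\tfrac12\langle e_1,x\rangle\ge1.$$
Thus Lemma 3 applies to $K=(C')^\ge$, and Lemmas 1 and 2 give $F_T(s)=s+R(C')$ for some $s\in T$. $\square$

For $n\ge3$, consider translates of planar angles whose openings are less than $\pi$ and tend to $\pi$. Each of them is a farthest cell, but no farthest diagram contains them all.

## 4 Smooth sets of sites

In this section $d\ge1$, $k\ge2$, $n=d+k$ and $m\ge k+1$. A $d$-dimensional manifold in $\mathbb R^n$ is *$m$-universal* if every $k$-dimensional polytope with at most $m$ facets is affinely equivalent to one of its cells.

We describe a polytope as $\{v\in\mathbb R^k:f_i(v)\ge0,\ i=1,\dots,m\}$, with $f_i$ affine. The tuples $(f_1,\dots,f_m)$ that define a $k$-polytope with exactly $m$ facets form a nonempty open subset of $\mathbb R^{(k+1)m}$. The expression *almost no polytope* refers to Lebesgue measure on that set.

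**Theorem 4 (Exact thresholds)** *Let $d\ge1$, $k\ge2$ and $m\ge k+1$.*

*(i) An $m$-universal $C^2$ manifold exists if and only if $m\le d+k+\lceil d/k\rceil$.*

*(ii) An $m$-universal $C^3$ manifold exists if and only if $m\le k+1+\lfloor d/k\rfloor$. It can then be chosen of class $C^\infty$.*

*If $m$ exceeds the respective bound, then almost no polytope with $m$ facets is affinely equivalent to a cell of a given manifold of that class.*

### 4.1 Obstructions to universality

Let $T$ be a $C^2$ manifold. It is covered by countably many relatively open pieces that, in suitable orthonormal coordinates, are graphs $s(\tau)=(\tau,y(\tau))$ over open sets $U\subset\mathbb R^d$. It suffices to treat one piece.

We apply Lemma 2 with $R(\tau)v=(-Dy(\tau)^\top v,v)$, and write $\pi_\tau$ and $Z_\tau$ for the objects in (2). The cell of $s(\tau)$ is affinely equivalent to $C_\tau=Z_\tau^\le$. We have
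$$\pi_\tau(s(\tau+h))=\frac{2\big(y(\tau+h)-y(\tau)-Dy(\tau)h\big)}{\|h\|^2+\|y(\tau+h)-y(\tau)\|^2}.$$
The cluster values as $h\to0$ form the compact set
$$W_\tau=\left\{\frac{D^2y(\tau)[u,u]}{1+\|Dy(\tau)u\|^2}:\|u\|=1\right\}.$$
Since $T$ is closed, $Z_\tau$ is bounded and $W_\tau\subset\operatorname{cl}Z_\tau\subset Z_\tau\cup W_\tau\cup\{0\}$. In particular, $0\in\operatorname{int}C_\tau$.

Let $X$ be the set of pairs $(\tau,p)$ such that $C_\tau$ is a polytope and $\langle p,v\rangle\le1$ defines one of its facets. Such a $p$ is a nonzero vertex of $C_\tau^\le=\operatorname{conv}(\operatorname{cl}Z_\tau\cup\{0\})$, so it lies in $Z_\tau\cup W_\tau$. We call the pair *focal* if $p\in W_\tau$.

**Lemma 4 (Dependence of the facets on the site)**

*(i) The non-focal pairs are covered by countably many graphs of Lipschitz maps $\mathbb R^d\to\mathbb R^k$.*

*(ii) There are at most $d$ focal pairs over each $\tau$. All focal pairs lie in a $\sigma$-compact set with finite fibres over $U$.*

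*(iii) If $T$ is $C^3$, then all of $X$ is covered by countably many Lipschitz graphs.*

*Proof.* (i) Fix $j\in\mathbb N$, a closed ball $D\subset U$ with rational centre and radius such that $\operatorname{diam}s(D)\le1/j$, and a basis $w_1,\dots,w_k$ of $\mathbb Q^k$. Consider the pairs $(\tau,p)\in X$ with $\tau\in D$ such that

- $p=\pi_\tau(z)$ for some $z\in T$ with $\|z-s(\tau)\|\ge2/j$, and
- $p$ maximizes each $\langle\cdot,w_l\rangle$ over $C_\tau^\le$.

The normal cone at a vertex has interior points, so these countably many sets cover the non-focal pairs.

For $z$ as above, the map $\tau'\mapsto\pi_{\tau'}(z)$ is Lipschitz on $D$ with a constant $L$ independent of $z$. If $(\tau,p)$ and $(\tau',p')$ belong to the same set, then
$$\langle p',w_l\rangle\ge\langle\pi_{\tau'}(z),w_l\rangle\ge\langle p,w_l\rangle-L\|w_l\|\,\|\tau-\tau'\|.$$
The same inequality holds with the pairs exchanged. So the set is the graph of a Lipschitz map on a subset of $\mathbb R^d$, and this map extends to $\mathbb R^d$.

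(ii) Let $\Delta_\tau(v)$ be the determinant of the quadratic form
$$u\mapsto\|u\|^2+\|Dy(\tau)u\|^2-\langle v,D^2y(\tau)[u,u]\rangle.$$
It is a polynomial in $v$ of degree at most $d$, with $\Delta_\tau(0)>0$. The form is positive semidefinite for $v\in C_\tau$, because $W_\tau\subset C_\tau^\le$. If $(\tau,p)$ is focal and $v$ lies in the corresponding facet, the form vanishes at a unit vector, so $\Delta_\tau(v)=0$. Hence $1-\langle p,v\rangle$ divides $\Delta_\tau$, which can happen for at most $d$ nonzero vectors $p$.

It also follows that the $l$-th coordinate of $p$ is a root of the polynomial $\lambda\mapsto\lambda^{d+1}\Delta_\tau(e_l/\lambda)$. This polynomial has degree $d+1$ and coefficients continuous in $\tau$. These $k$ conditions define a closed subset of $U\times\mathbb R^k$ with finite fibres.

(iii) Now the coefficients are $C^1$ in $\tau$. A root of multiplicity $\mu$ is a simple root of the derivative of order $\mu-1$. By the implicit function theorem, all the roots lie on countably many $C^1$ graphs, and hence on countably many Lipschitz graphs. $\square$

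*Proof of the negative assertions of Theorem 4.* Let $m$ exceed the relevant bound. Put $r=m-d$ in case (i), and $r=m$ in case (ii). Suppose that an invertible affine map $\alpha$ sends the polytope defined by $(f_1,\dots,f_m)$ onto $C_\tau$. Then
$$f_i=\lambda_i\big(1-\langle p_i,\alpha(\cdot)\rangle\big),$$
with $\lambda_i>0$ and distinct pairs $(\tau,p_i)\in X$. By Lemma 4, after reordering we have $p_i=g_i(\tau)$ for $i\le r$, where the $g_i$ belong to a fixed countable family of Lipschitz maps. We may fix the ordering and the $g_i$.

Thus $(f_1,\dots,f_r)=\Phi(\tau,\alpha,\lambda_1,\dots,\lambda_r)$ for a locally Lipschitz map
$$\Phi:\mathbb R^{d+k(k+1)+r}\longrightarrow\mathbb R^{(k+1)r}.$$
The dimension of the target exceeds that of the domain by $k(r-k-1)-d$. In case (ii) this number is positive, so the image of $\Phi$ is null and we are done.

In case (i) we have $r-k-1\ge\lceil d/k\rceil$, so the number is nonnegative. By the area formula [5, Theorem 3.2.3], almost every point of the target has at most countably many preimages. By Lemma 4, $X$ lies in a $\sigma$-compact set $X'$ with countable fibres. The tuple $(f_1,\dots,f_{r+1})$ belongs to the $\sigma$-compact set of all points
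$$\Big(\Phi(\tau,\alpha,\lambda),\ \mu\big(1-\langle p,\alpha(\cdot)\rangle\big)\Big),$$
where $(\tau,p)\in X'$, $\mu\in\mathbb R$, and $\alpha,\lambda$ are arbitrary. Over almost every $(f_1,\dots,f_r)$, the section of this set is contained in countably many lines of $\mathbb R^{k+1}$. By Fubini's theorem the set is null. $\square$

### 4.2 Existence of universal manifolds

We obtain non-focal facets by adding mirror images of a graph.

**Lemma 5 (Mirrors)** *Let $p_1,\dots,p_r\in\mathbb R^k$ be distinct and nonzero, and let $L\ge2$. There is $\varepsilon_0>0$ with the following property. Let $\xi_i\in\varepsilon_0B_d$ and*
$$\Pi=\{(t,v)\in\mathbb R^d\times\mathbb R^k:\langle\xi_i,t\rangle+\langle p_i,v\rangle\le1,\ i=1,\dots,r\}.$$
*Let $M$ be the graph of a $C^2$ (respectively $C^\infty$) map $y:\mathbb R^d\to\varepsilon_0B_k$ vanishing outside $B_d$. Then there is a compact $d$-dimensional manifold $T$ of the same class such that*
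$$s\in T\quad\text{and}\quad V_T(s)=V_M(s)\cap\Pi$$
*whenever $s\in M\cap LB_n$ and $V_M(s)\cap\Pi\subset\operatorname{int}LB_n$.*

*Proof.* Put $b_0=0$, $b_i=2p_i/\|p_i\|^2$ and $L_1=3L+\max\|b_i\|$. Since $k\ge2$, some unit vector $w\in\mathbb R^k$ is parallel to no difference $b_i-b_j$ with $i\ne j$. Let $S$ be the boundary of a $C^\infty$ convex body in $\mathbb R^d\times\mathbb Rw$ such that $S\cap L_1B_n=L_1B_d\times\{0\}$. The translates $S+(0,b_i)$ lie in distinct parallel affine subspaces, so they are disjoint.

Let $\sigma_i$ be the reflection in the $i$-th hyperplane defining $\Pi$, and let $\sigma_i^0$ be this reflection for $\xi_i=0$. Put $S_0=S$ and $S_i=\sigma_i^0(S+(0,b_i))$. Each $S_i$ is the image of $S$ under a linear isometry fixing $\mathbb R^d\times\{0\}$ pointwise. In each $S_i$, replace $B_d\times\{0\}$ by the graph of $y$ over $B_d$, and call the result $S_i'$. Define
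$$T=S_0'\cup\sigma_1(S_1')\cup\dots\cup\sigma_r(S_r').$$
For small $\varepsilon_0$ these pieces are disjoint, and $M_0:=M\cap L_1B_n$ lies in $\operatorname{int}\Pi$. Since $\|\sigma_i(0)\|\le\|b_i\|$, we have
$$T\cap3LB_n\subset M_0\cup\sigma_1(M_0)\cup\dots\cup\sigma_r(M_0)\subset T.$$

Let $x\in LB_n$. Sites outside $3LB_n$ are farther from $x$ than $s$ is. If $x\in\Pi$, then $\|x-\sigma_i(z)\|\ge\|x-z\|$ for all $z\in M_0$. If $x\notin\Pi$, then some $\sigma_i(s)$ is strictly closer to $x$ than $s$. Thus the convex sets $V_T(s)$ and $V_M(s)\cap\Pi$ agree in $LB_n$. The second one contains $s$ and lies in the interior of this ball, so they are equal. $\square$

We next describe the polytopes to be realized. Fix an integer $q\ge0$ with $kq\le d$, and vectors $c_0,\dots,c_k\in\mathbb R^k$. For $\omega=(a,\eta)\in(\mathbb R^k)^q\times(\mathbb R^k)^d$, put
$$P(\omega)=\{c_0,\dots,c_k,\ a_1,\dots,a_q,\ \eta_1,\dots,\eta_d\}^\le.$$
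The constraints $c_i$ and $a_i$ will come from mirrors, and the $a_i$ will be adjusted by moving the site. The constraints $\eta_j$ will come from the second derivative. Call $\omega$ *admissible* if $P(\omega)$ is bounded and the vectors $c_i,a_i$ are distinct and nonzero.

Fix an admissible $\omega^0=(a^0,\eta^0)$. Choose a compact neighbourhood $\Omega$ of $\omega^0$ and a number $L_0$ with $P(\omega)\subset L_0B_k$ for all $\omega\in\Omega$. We use Lemma 5 for the vectors $c_i,a_i^0$ and $L=2L_0+3$. To each $c_i$ we attach $\xi=0$. To $a_i^0$ we attach
$$\xi_i=\frac\varepsilon k\sum_{j\in I_i}e_j,$$
where $I_1,\dots,I_q$ are disjoint $k$-element subsets of $\{1,\dots,d\}$ and $0<\varepsilon\le\min\{\varepsilon_0,1\}$.

Let $y$ be a $C^2$ map vanishing outside $B_d$, with $\|y\|_{C^1}\le\varepsilon$ and graph $M$. For $\tau\in B_d$ write $G=Dy(\tau)$. The affine normal space at $s(\tau)=(\tau,y(\tau))$ consists of the points
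$$x(\tau,v)=\big(\tau-G^\top(v-y(\tau)),\ v\big),\qquad v\in\mathbb R^k.$$
Note that $\|x(\tau,v)\|<L$ when $\|v\|\le L_0$. Define $\Psi_y=(\Psi_{y,1},\dots,\Psi_{y,q})$ by
$$\Psi_{y,i}(\tau)=\frac{a_i^0-G\xi_i}{N_i},\qquad N_i=1-\langle\xi_i,\tau\rangle-\langle G\xi_i,y(\tau)\rangle.$$
We fix $\varepsilon$ so small that $N_i\ge\frac12$, $|\langle y(\tau),\Psi_{y,i}(\tau)\rangle|\le\frac12$ and $|\langle y(\tau),\eta_j\rangle|\le\frac12$ for all such $y,\tau$ and all $\omega\in\Omega$. Substitution gives
$$x(\tau,v)\in\Pi\iff v\in\{c_0,\dots,c_k,\Psi_{y,1}(\tau),\dots,\Psi_{y,q}(\tau)\}^\le.\tag{7}$$

For $h\ne0$ and $u=h/\|h\|$, put
$$\rho_y(\tau,h)=\frac{2\big(y(\tau+h)-y(\tau)-Gh\big)}{\|h\|^2}=2\int_0^1(1-\theta)D^2y(\tau+\theta h)[u,u]\,d\theta,\tag{8}$$
$$E_y(\tau,h,v)=1+\frac{\|y(\tau+h)-y(\tau)\|^2}{\|h\|^2}-\langle v-y(\tau),\rho_y(\tau,h)\rangle.$$
For $x=x(\tau,v)$ we have $\|h\|^2E_y=\|x-s(\tau+h)\|^2-\|x-s(\tau)\|^2$. Therefore
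$$x(\tau,v)\in V_M(s(\tau))\iff E_y(\tau,h,v)\ge0\ \text{ for all }h\ne0.\tag{9}$$

We need three more objects. Each depends on $y$ only through $y(\tau)$ and $G$, and does so continuously. Below, $H$ denotes a symmetric bilinear map $\mathbb R^d\times\mathbb R^d\to\mathbb R^k$, with norm $\max_{\|u\|=1}\|H[u,u]\|$.

First, for unit vectors $u$ put
$$E_y^0(\tau,H,u,v)=1+\|Gu\|^2-\langle v-y(\tau),H[u,u]\rangle.$$
This function is affine in $H$. For $H=D^2y(\tau)$ it is the limit of $E_y(\tau,h,v)$ as $h\to0$ in the direction $u$.

Second, define $H^*=H_y^*(\tau,\eta)$ by
$$H^*[u,u]=\sum_{j=1}^d\lambda_j(u)^2\eta_j,\qquad\lambda_j(u)=\frac{\langle(I+G^\top G)^{1/2}u,e_j\rangle}{\sqrt{1-\langle y(\tau),\eta_j\rangle}}.$$
The linear forms $\lambda_j$ are independent, and
$$E_y^0(\tau,H^*,u,v)=\sum_{j=1}^d\lambda_j(u)^2\big(1-\langle\eta_j,v\rangle\big).\tag{10}$$

Third, the chain rule gives $D\Psi_y(\tau)=J_y(\tau,D^2y(\tau))$, where $J_y(\tau,H)$ is affine in $H$. Its part linear in $H$ is the map
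$$h\mapsto\Big(-N_i^{-1}\big(I-\Psi_{y,i}(\tau)\,y(\tau)^\top\big)H[h,\xi_i]\Big)_{i=1}^q.$$
The matrices in front of $H[h,\xi_i]$ are invertible. So this map is surjective for $H[h,h']=\sum_jh_jh_j'w_j$, provided that each $\{w_j:j\in I_i\}$ is a basis of $\mathbb R^k$. Some maximal minor of $J_y(\tau,H)$ is thus a nonzero polynomial in $H$, and
$$J_y(\tau,H)\text{ is surjective for a dense set of }H.\tag{11}$$
When $q=0$, all conditions on $\Psi_y$ and $J_y$ are void.

Let $\mathcal Y$ be the set of $C^\infty$ maps $y:\mathbb R^d\to\mathbb R^k$ with support in $\operatorname{int}B_d$ and $\|y\|_{C^1}<\varepsilon$. We say that $\tau\in\operatorname{int}B_d$ is *$\delta$-good* for $y$ and $\omega=(a,\eta)$ if

- (G1) $\Psi_y(\tau)=a$ and $D\Psi_y(\tau)$ is surjective;
- (G2) $\inf\{E_y(\tau,h,v):h\ne0,\ v\in P(\omega)\}>0$;
- (G3) $\|D^2y(\tau)-H_y^*(\tau,\eta)\|<\delta$.

Fix a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ with support in $\operatorname{int}B_d$ and equal to $1$ on $\frac12B_d$. Put $Y_H(t)=\frac12\chi(t)H[t,t]$. The next lemma is the main step.

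**Lemma 6 (Simultaneous correction of the Hessians)** *Assume $kq<d$. Suppose that $y\in\mathcal Y$ has a $\delta$-good point for each $\omega\in\Omega$. Then some $\tilde y\in\mathcal Y$ has a $\delta/2$-good point for each $\omega\in\Omega$ and satisfies $\|\tilde y-y\|_{C^2}\le C_\chi\delta$, where $C_\chi$ depends only on $\chi$, $d$ and $k$.*

*Proof.* We look for a finite sum
$$\tilde y(t)=y(t)+\sum_\nu\ell^2\,Y_{H_\nu}\!\left(\frac{t-t_\nu}\ell\right),\qquad\|H_\nu\|<\delta,\tag{12}$$
where the balls $t_\nu+\ell B_d$ are disjoint and lie in $\operatorname{int}B_d$. Any such sum satisfies the required $C^2$ estimate and $\|\tilde y-y\|_{C^1}\le C_\chi\delta\ell$. In particular, $\tilde y\in\mathcal Y$ for small $\ell$.

*Step 1: one correction.* Fix $\bar\omega=(\bar a,\bar\eta)\in\Omega$ with a $\delta$-good point $\bar\tau$. Write $H^0=D^2y(\bar\tau)$ and $H^*=H_y^*(\bar\tau,\bar\eta)$. By (10), we have $E_y^0(\bar\tau,(1-\theta)H^*,u,v)\ge\theta$ for $v\in P(\bar\omega)$ and $0<\theta<1$. Taking $\theta$ small and using (11), we find $H^1$ such that $J_y(\bar\tau,H^1)$ is surjective and
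$$\|H^1-H^0\|<\delta,\qquad\|H^1-H^*\|<\frac\delta2,\qquad\min_{\|u\|=1,\ v\in P(\bar\omega)}E_y^0(\bar\tau,H^1,u,v)>0.\tag{13}$$
Put $\bar H=H^1-H^0$.

We claim that, for all sufficiently small $\gamma>0$, the map (12) has a $\delta/2$-good point for $\omega=(a,\eta)\in\Omega$ whenever the following conditions hold:

- $\ell<\gamma$ and $\|\omega-\bar\omega\|<\gamma$;
- the centres $t_\nu$ are at mutual distances at least $\ell/\gamma$;
- some index $\nu$ satisfies $H_\nu=\bar H$, $\|t_\nu-\bar\tau\|<\gamma$ and $\|\Psi_y(t_\nu)-a\|<\gamma\ell$.

Suppose not, and take a sequence of counterexamples with $\gamma\to0$. The correction vanishes to first order at $t_\nu$, so $\Psi_{\tilde y}(t_\nu)=\Psi_y(t_\nu)$. On $t_\nu+\frac\ell2B_d$ we have $D^2\tilde y=D^2y+\bar H$, which tends uniformly to $H^1$. Hence the maps
$$t\mapsto\ell^{-1}\big(\Psi_{\tilde y}(t_\nu+\ell t)-a\big)$$
converge in $C^1(\frac12B_d)$ to the surjective linear map $J_y(\bar\tau,H^1)$. By the inverse function theorem on a complement of its kernel, they eventually have zeros $t\to0$. The points $\tau=t_\nu+\ell t$ eventually satisfy (G1), and (G3) with $\delta/2$.

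So (G2) fails at $\tau$. There are then $h\ne0$ and $v\in P(\omega)$ with $E_{\tilde y}(\tau,h,v)\le o(1)$. Passing to a subsequence, we may assume $v\to\bar v\in P(\bar\omega)$. All error terms below are uniform in $h$.

The summands of (12) other than the $\nu$-th vanish within distance $(1/\gamma-2)\ell$ of $\tau$, and their sum is bounded by $\delta\ell^2/2$. They therefore contribute $o(1)$ to $\rho_{\tilde y}(\tau,h)$. By (8), the $\nu$-th summand contributes
$$\rho_{Y_{\bar H}}(t,h/\ell)=\rho_{Y_{\bar H}}(0,h/\ell)+o(1)=\chi(h/\ell)\,\bar H[u,u]+o(1).$$
Moreover, $\tilde y\to y$ in $C^1$, the maps $\rho_{\tilde y}$ are uniformly bounded, and $Dy$ and $D^2y$ are uniformly continuous. It follows that
$$E_{\tilde y}(\tau,h,v)=E_y(\bar\tau,h,\bar v)-\chi(h/\ell)\langle\bar v-y(\bar\tau),\bar H[u,u]\rangle+o(1).$$
If $\|h\|\ge\ell$, this equals $E_y(\bar\tau,h,\bar v)+o(1)$. If $\|h\|<\ell$, it equals
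$$\big(1-\chi(h/\ell)\big)E_y^0(\bar\tau,H^0,u,\bar v)+\chi(h/\ell)\,E_y^0(\bar\tau,H^1,u,\bar v)+o(1).$$
By (G2) at $\bar\tau$ and by (13), both expressions eventually exceed a positive constant. This contradiction proves the claim.

*Step 2: placing the centres.* Fix $\gamma<1/3$ as in the claim, with $\bar\tau+2\gamma B_d\subset\operatorname{int}B_d$. The map $\Psi_y$ is a submersion at $\bar\tau$, and $kq<d$. So $\bar\omega$ has a relatively open neighbourhood $\Omega'\subset\Omega$, of radius less than $\gamma$, with the following property. For each $(a,\eta)\in\Omega'$, the set
$$\{t:\Psi_y(t)=a,\ \|t-\bar\tau\|<\gamma\}$$
contains an arc whose diameter is at least a fixed positive number.

Cover $\Omega$ by finitely many such neighbourhoods $\Omega_1,\dots,\Omega_N$, with associated data $\bar\tau_i,\bar H_i,\gamma_i$. Let $\gamma_*=\min\gamma_i$, and let $\beta>0$ be a common lower bound for the diameters of the arcs. For small $\ell$, choose a maximal $\gamma_*\ell$-separated subset $A_i$ of the projection of $\Omega_i$ onto the $a$-variables.

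We go through the pairs $(i,a)$ with $a\in A_i$. For each one we choose a centre on its arc, at distance at least $\ell/\gamma_*$ from all previous centres, and attach $\bar H_i$ to it.

To see that this is possible, let $\Lambda$ be a Lipschitz constant of $\Psi_y$ on $B_d$. A previous centre within $\ell/\gamma_*$ of the arc comes from a pair $(i',a')$ with $\|a'-a\|\le\Lambda\ell/\gamma_*$. Since each $A_{i'}$ is $\gamma_*\ell$-separated, the number of such pairs is bounded by some $N_0$ independent of $\ell$. If $2N_0\ell/\gamma_*<\beta$, then $N_0$ balls of radius $\ell/\gamma_*$ cannot cover the arc.

By the maximality of $A_i$, every $\omega\in\Omega_i$ now satisfies the conditions of the claim for $\bar\tau_i,\bar H_i,\gamma_i$. $\square$

*Proof of the positive assertions of Theorem 4.* We first realize the polytopes near $P(\omega^0)$ by one compact manifold.

By (11), there are arbitrarily small $H$ such that $y_0=Y_H\in\mathcal Y$ has $D\Psi_{y_0}(0)$ surjective. Take $H$ so small that $E_{y_0}(\tau,h,v)\ge\frac12$ whenever $\|v\|\le L_0$. Since $\Psi_{y_0}(0)=a^0$, we can shrink $\Omega$ so that each $\omega\in\Omega$ has a point $\tau$ satisfying (G1) and (G2). These points also satisfy (G3) for one sufficiently large $\delta$.

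For (ii), take $q=\lfloor d/k\rfloor$ and $\eta=\eta^0=0$. By (7) and (9), the graph $M$ of $y_0$ satisfies $V_M(s(\tau))\cap\Pi=x(\tau,P(a,0))$. Lemma 5 gives a compact $C^\infty$ manifold having an affine copy of $P(a,0)$ as a cell for every $(a,0)\in\Omega$.

For (i), take $q=\lceil d/k\rceil-1$, so that $kq<d$. Iterating Lemma 6 gives maps $y_i\in\mathcal Y$ that converge in $C^2$ to a map $y$. For each $\omega\in\Omega$, the map $y_i$ has a $2^{-i}\delta$-good point $\tau_i$. At a cluster point $\tau\in B_d$ of $(\tau_i)$ we obtain
$$\Psi_y(\tau)=a,\qquad D^2y(\tau)=H_y^*(\tau,\eta),\qquad E_y(\tau,h,v)\ge0\quad(h\ne0,\ v\in P(\omega)).$$
Let $M$ be the graph of $y$. By (7) and (9), we have $x(\tau,P(\omega))\subset V_M(s(\tau))\cap\Pi$. Conversely, let $x(\tau,v)$ belong to this intersection. Then $v$ satisfies the constraints $c_i$ and $a_i$, by (7). Letting $h\to0$ in (9) and using (10), we see that it also satisfies the constraints $\eta_j$. So the two sets are equal. Lemma 5 gives a compact $C^2$ manifold having an affine copy of $P(\omega)$ as a cell for every $\omega\in\Omega$.

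It remains to show that countably many of these manifolds suffice. Let $P$ be a $k$-polytope. The affine functions defining its facets span the space of all affine functions, so they include a basis $f_0,\dots,f_k$. After reordering and positive rescaling,
$$1=\sum_{i=0}^k\theta_if_i,\qquad\theta_i\in\{0,\pm1\},\quad\theta_0\ne0.$$
In the affine coordinates $f_1,\dots,f_k$, these $k+1$ functions have rational coefficients. Moving the origin to a rational interior point of $P$ turns their inequalities into $\langle c_i,v\rangle\le1$ with $c_i\in\mathbb Q^k$.

The bound in (i) equals $k+1+q+d$, and the bound in (ii) equals $k+1+q$. If the number of facets of $P$ respects the bound, we add redundant inequalities as needed. This gives $P=P(\omega)$ with $\omega$ admissible, and with $\eta=0$ in case (ii).

There are countably many rational tuples $(c_0,\dots,c_k)$. For each of them, countably many of the neighbourhoods $\Omega$ cover the relevant admissible parameters. We thus obtain a sequence of compact manifolds, and in each of them the cells that we use have uniformly bounded diameters. Translate these manifolds so that they tend to infinity and are too far apart to affect those cells. Their union is $m$-universal. $\square$

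*Example 1* Take one-dimensional manifolds in $\mathbb R^3$, and consider cells up to affine equivalence. A $C^3$ manifold misses almost every quadrilateral. A $C^2$ manifold can have all convex quadrilaterals as cells, but misses almost every pentagon. By Theorem 2, a $C^{1,1}$ curve can have all planar convex bodies as cells.

## 5 Subdifferentials

For $\varepsilon\ge0$ and $a\in\operatorname{dom}f$, let
$$\partial_\varepsilon f(a)=\{u:f(x)\ge f(a)+\langle u,x-a\rangle-\varepsilon\ \ \forall x\}.$$
By [8, Propositions 16 and 17], for each $\varepsilon\ge0$ every nonempty closed convex set is an $\varepsilon$-subdifferential of some proper lower semicontinuous convex function. When the function is chosen first, we have the following counterpart of the preceding sections. For compact sets, its first part is essentially a dual form of the result in [10].

**Proposition 1 (Universality of subdifferentials)** *Let $n\ge2$.*

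*(i) There is a proper lower semicontinuous convex function $f$ on $\mathbb R^n$ such that every thin line-free set is congruent to some $\partial_0f(a)$.*

*(ii) Let $f$ be proper and convex, let $\varepsilon>0$ and let $m>n+2$. The $m$-tuples of vertices of the $n$-polytopes that are affinely equivalent to some $\partial_\varepsilon f(a)$ form a null set in $\mathbb R^{nm}$.*

*Proof.* (i) Let $g=\frac12\|\cdot\|^2$ on the curve $T$ of Theorem 1, and $g=+\infty$ elsewhere. Expanding the squares gives $\partial_0g(s)=V_T(s)\ne\emptyset$ for $s\in T$. Hence the biconjugate $f=g^{**}$ satisfies $f(s)=g(s)$ and $\partial_0f(s)=V_T(s)$.

(ii) A nonempty bounded $\varepsilon$-subdifferential occurs only at points $a\in\operatorname{int}\operatorname{dom}f$ [8, Proposition 20]. There the map $a\mapsto\partial_\varepsilon f(a)$ is locally Lipschitz for the Hausdorff distance [11].

A vertex of a polytope is determined linearly by the values of the support function at $n$ independent rational vectors of its normal cone. So the $m$-tuples of vertices of the polytopes $\partial_\varepsilon f(a)$ lie in countably many Lipschitz images of $\mathbb R^n$. Their affine images lie in countably many locally Lipschitz images of $\mathbb R^{n+n(n+1)}$, and $n+n(n+1)<nm$. $\square$

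## 6 Conclusions

For thin line-free sets, the solution of the inverse problem for nearest cells can be made independent of the prescribed set, up to congruence. For farthest cells this is possible exactly for families that are coradiant with respect to exterior points and have uniformly pointed recession cones. For manifolds of dimension $d$ and codimension $k\ge2$, the largest number of facets compatible with affine universality is infinite in class $C^{1,1}$, equals $d+k+\lceil d/k\rceil$ in class $C^2$, and equals $k+1+\lfloor d/k\rfloor$ from $C^3$ to $C^\infty$.

The manifolds constructed in Section 4 are disconnected, and Theorem 4 concerns affine equivalence only. We have not determined the thresholds for congruence, nor those for the intermediate classes $C^{2,\alpha}$.
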